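# Indirect Rate-Distortion Function of a Binary i.i.d. Source under Adaptive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. source is to be compressed by an encoder that sees it only through costly noisy readings. The encoder may read the symbols repeatedly and in any order, choosing each reading on the basis of all earlier ones. We determine the optimal trade-off between sensing cost, rate and distortion for every finite source alphabet and finite set of memoryless finite-outcome tests, provided that the reconstruction alphabet is binary. This includes a Bernoulli source of any bias read through a binary symmetric channel under Hamming distortion. The trade-off is given by a single-letter dynamic program, and is approached by a layered code whose layers are the steps of a random walk. For the symmetric Bernoulli source we obtain a closed form for budgets of up to one reading per symbol. For every larger budget outside an explicit discrete set, and every distortion strictly between the extremes, it is strictly suboptimal to sense each symbol on its own and then compress. In other models this separation loses an arbitrarily large factor in rate. We also show that the formula fails for some larger reconstruction alphabets.

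## I. INTRODUCTION

The indirect rate-distortion function (iRDF) is the smallest rate at which a source can be described, to within a given distortion, by an encoder that sees only a noisy version of it. In the classical formulation each symbol is observed once, and coding starts when the observations are complete. Many sensors have more freedom. A stored sample, a memory cell or a node of a sensing network can be read again at some cost, so accuracy is itself a resource to be allocated. Kipnis, Rini and Goldsmith [1] computed the iRDF of a Bernoulli source at each fixed noise level, with a view to balancing sensing against communication in a remote sensor. This paper asks for the best balance when the sensor decides what to read.

The natural design has two stages. Each symbol first undergoes a sequential test, which stops once the posterior is sharp enough. The resulting records are independent, and are compressed with an optimal indirect source code. However, a rate-limited code will misrepresent some symbols no matter how well they are known, and which symbols these are depends on the whole block. An encoder may therefore gain by letting a partial choice of codeword guide its next readings. Its observations then cease to be a memoryless source, and the classical reduction to a direct problem no longer gives a single-letter answer.

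**Related Work:** Indirect source coding goes back to Dobrushin and Tsybakov [2], and its reduction to a direct problem is developed in [3]–[5]. The Bernoulli case is treated in [4, Exc. 3.8] for a symmetric source and in [1] for a biased one. Sampling constraints were combined with rate constraints in [6]–[8]. In those models the sampler does not return to a symbol in the light of noisy readings of other symbols.

Permuter and Weissman [9] introduced costly measurements of side information, and Zhao, Chia and Weissman [10] studied costly actions that modify a source before compression. Both allow one action per symbol. In both, a covering codeword steers the actions, and our Lemma 1 is a multi-stage form of that idea. Simeone [11] lets a decoder repeat a measurement within blocks of fixed length. To our knowledge, the trade-off with unrestricted adaptivity at the encoder has not been determined before.

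Several of our tools come from elsewhere. Ma and Ishwar [12] characterized interactive coding with unboundedly many rounds through iterated concave envelopes. Replacing one signal by many random-walk steps is familiar from information complexity [13]. Realizing a two-point law as the exit point of a martingale is the basic step of Skorokhod's embedding [14]. The proof of Theorem 4 uses the polynomial method in the manner of Dvir [15].

**Contributions:** Let $R(S,D)$ be the least rate at sensing cost $S$ per symbol and distortion $D$. For a finite model with source law $\pi_0$ and a binary reconstruction alphabet, Theorem 1 states that

$$R(S,D)=\sup_{\lambda,\kappa\ge0}\Big\{-\lambda D-\kappa S-\log\max_{0\le q\le1}\Phi(\pi_0,q)\Big\},\tag{1}$$

where $\Phi$, which depends on $\lambda$ and $\kappa$, solves a dynamic program for one symbol. The converse covers arbitrary adaptive encoders. Three further results accompany this formula.

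- For a symmetric Bernoulli source, the two-stage design is optimal for $S\le1$. At interior distortions it is strictly suboptimal for every $S>1$ outside an explicit discrete set (Theorem 2).
- In suitable models, the rate of the two-stage design exceeds the optimum by an arbitrarily large factor (Theorem 3).
- The restriction to binary reconstructions cannot be dropped (Theorem 4).

Section II defines the problem and collects the background. Section III contains the results, and Section IV concludes. The remaining proofs are in the appendices.

## II. PROBLEM STATEMENT

Logarithms are natural, $\bar q=1-q$, and $h$ is the binary entropy function. Relative entropy is written $\mathrm{KL}$, and a number in $[0,1]$ stands for the corresponding Bernoulli law.

The source $X^n$ is i.i.d. with law $\pi_0$ on a finite set $\mathcal X$. There is a finite set of *tests*. A *reading* applies a test $a$ to one symbol $X_i$ and costs $\gamma(a)\ge0$. It returns an outcome $y$ from a finite set with probability $P(y|X_i,a)$, with fresh noise each time. Except in Theorem 4, the reconstruction alphabet is $\{0,1\}$ and the distortion measure is $d:\mathcal X\times\{0,1\}\to[0,d_{\max}]$.

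In a code of length $n$ and rate $R$, the encoder has a random seed $\omega$ independent of the source. At each time it either stops or chooses a reading, as a function of $\omega$ and all earlier outcomes. It stops after an almost surely finite number of readings and sends a message $M$ that takes at most $e^{nR}$ values. The decoder maps $M$ to $\hat X^n$. The cost of the code is its expected total reading cost divided by $n$, and its distortion is $\frac1n\sum_i\mathbb E\,d(X_i,\hat X_i)$.

A triple $(R,S,D)$ is *achievable* if, for every $\delta>0$, some code has rate, cost and distortion at most $R+\delta$, $S+\delta$ and $D+\delta$. We let $R(S,D)$ be the least achievable rate, or $+\infty$ if there is none. The achievable set is closed, and it is convex because codes can be concatenated.

For a law $\pi$ on $\mathcal X$, write

$$P(y|\pi,a)=\sum_x\pi(x)P(y|x,a),\qquad \pi^{a,y}(x)=\frac{\pi(x)P(y|x,a)}{P(y|\pi,a)},\qquad d(\pi,c)=\sum_x\pi(x)d(x,c).$$

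Outcomes of probability zero are omitted throughout. The *record* $O$ of a symbol is the list of its tests and their outcomes. We write $\gamma(O)$ for its cost and $\pi(O)$ for the posterior that it induces. Readings are chosen from the seed and past outcomes alone, so the likelihood factors over the symbols. Hence, **given the seed and all outcomes so far, the symbols are independent, each with the posterior induced by its own record.**

A code is *separated* if the tests applied to each symbol, and the decision to stop reading it, depend only on $\omega$ and on earlier outcomes for that symbol. The message may still be any function of $\omega$ and all the records. Restricting to separated codes defines $R_{\rm sep}(S,D)\ge R(S,D)$.

### A. Relevant results

For $\lambda\ge0$ and $q\in[0,1]$, let

$$L(\pi,q)=\bar q\,e^{-\lambda d(\pi,0)}+q\,e^{-\lambda d(\pi,1)}.\tag{2}$$

When each symbol is observed once, with outcome $Y$, the classical iRDF has the dual form [4], [16]

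$$R_{X|Y}(D)=\sup_{\lambda\ge0}\Big\{-\lambda D-\max_q\mathbb E\log L(\pi(Y),q)\Big\}.\tag{3}$$

Behind (3) is the following identity. If $\ell$ is positive and affine on $[0,1]$, $0<q<1$ and $0\le\mu\le1$, then

$$\log\ell(q)+\mathrm{KL}(\mu\|q)=\bar\mu\log\ell(0)+\mu\log\ell(1)+\mathrm{KL}\Big(\mu\,\Big\|\,\frac{q\,\ell(1)}{\ell(q)}\Big).\tag{4}$$

In a separated code, the records $O^{(1)},\dots,O^{(n)}$ are independent given $\omega$, so

$$nR\ge\sum_iI(O^{(i)};\hat X_i\,|\,\omega).\tag{5}$$

Apply (4) to each term with $\ell=L(\pi(O^{(i)}),\cdot)$, $q=\mathbb P(\hat X_i=1|\omega)$ and $\mu=\mathbb P(\hat X_i=1|O^{(i)},\omega)$. The cases $q\in\{0,1\}$ are immediate. For all $\lambda,\kappa\ge0$ this gives

$$R_{\rm sep}(S,D)+\lambda D+\kappa S\ \ge\ -\sup\ \mathbb E\big[\log L(\pi(O),q)-\kappa\gamma(O)\big],\tag{6}$$

where the supremum is over $q$ and over deterministic sequential rules for reading one symbol.

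To go beyond separation we use *layered schemes*, which are defined for a single symbol. In layer $j=1,\dots,K$, the scheme makes a bounded number of readings, possibly none. These are chosen sequentially as functions of the record and of $U^{j-1}=(U_1,\dots,U_{j-1})$. Let $O_j$ be the whole record at this point. The scheme then draws $U_j$ from a law $P(\cdot|O_j,U^{j-1})$ on a finite set. The reconstruction $\hat X$ is a function of $U^K$.

**Lemma 1.** *For every layered scheme, the following triple is achievable:*

$$R=\sum_{j=1}^KI(O_j;U_j|U^{j-1}),\qquad S=\mathbb E\,\gamma(O_K),\qquad D=\mathbb E\,d(X,\hat X).$$

The proof is a standard covering argument and is given in Appendix A.

### B. Adaptive sensing of a binary i.i.d. process

The *Bernoulli model* is the setting of [1] with repeated readings. Here $\mathbb P(X_i=1)=\alpha$ and the distortion is Hamming. There is one test, of unit cost, which is a binary symmetric channel with crossover probability $p$. Thus $S$ is the mean number of readings per symbol. The posterior depends on a record only through its *count*, the number of ones minus the number of zeros.

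For $\alpha=1/2$, $p<1/2$ and exactly one reading of each symbol, (3) becomes [1], [4]

$$R_{X|Y}(D)=\log2-h\Big(\frac{D-p}{1-2p}\Big),\qquad p\le D\le\tfrac12.\tag{7}$$

## III. RESULTS

### A. Preliminaries

Fix $\lambda,\kappa\ge0$. For a positive function $F(\pi,q)$, define

$$G_aF(\pi,q)=e^{-\kappa\gamma(a)}\prod_yF(\pi^{a,y},q)^{P(y|\pi,a)}.$$

Let $\operatorname{cav}$ denote the upper concave envelope in $q\in[0,1]$ for fixed $\pi$, and set

$$\Phi_0=L,\qquad\Phi_{k+1}=\operatorname{cav}\max\big\{L,\ \max_aG_a\Phi_k\big\},\qquad\Phi=\lim_{k\to\infty}\Phi_k.\tag{8}$$

Without the envelope, (8) is the optimal stopping recursion for the supremum in (6) at fixed $q$. The envelope will account for the whole benefit of interleaving sensing with compression. We also need the value under perfect observation,

$$\Phi^*(\pi,q)=\prod_xL(\delta_x,q)^{\pi(x)},$$

where $\delta_x$ is the point mass at $x$.

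**Proposition 1.**

*(i) Each $\Phi_k$ is continuous in $q$, and $L\le\Phi_k\le\Phi_{k+1}\le\Phi^*\le1$.*

*(ii) $\Phi$ is continuous in $q$. It is the least function that is concave in $q$ and satisfies $\Phi\ge L$ and $\Phi\ge G_a\Phi$ for every $a$.*

*(iii) Suppose that $\gamma_{\min}=\min_a\gamma(a)>0$ and $\kappa'=\kappa-\lambda d_{\max}/(k\gamma_{\min})\ge0$. Then $\Phi_k\le\Phi\le\Phi'_k$, where $\Phi'_k$ is computed with $\kappa'$ in place of $\kappa$.*

*Proof:* The function $\Phi^*$ is concave in $q$, being a geometric mean of affine functions. It dominates $L$ because $\log L$ is convex in $\pi$. Since posteriors average to the prior, $G_a\Phi^*=e^{-\kappa\gamma(a)}\Phi^*$. The recursion is monotone and preserves continuity on $[0,1]$, so (i) follows by induction.

Concavity and the inequalities in (ii) follow by passing to the limit. Any function with these properties dominates every $\Phi_k$, again by induction. Concavity gives continuity inside $(0,1)$. At the endpoints $\Phi$ is squeezed between $L$ and $\Phi^*$, which agree there.

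For (iii), put $\eta=\lambda d_{\max}/k$, so that $\Phi\le1\le e^{k\eta}L$. By (8), $\Phi\le\operatorname{cav}\max\{L,\max_aG_a\Phi\}$. Replacing $\kappa$ by $\kappa'$ multiplies each $G_a$ by at least $e^\eta$. Induction on $j$ therefore gives $\Phi\le e^{(k-j)\eta}\Phi'_j$ for $0\le j\le k$. ∎

The converse uses a transform of $\Phi$ whose second argument is the conditional probability that the eventual reconstruction is 1:

$$W(\pi,\mu)=\inf_{0<q<1}\big\{\log\Phi(\pi,q)+\mathrm{KL}(\mu\|q)\big\}.$$

**Lemma 2.**

*(i) $-\lambda\big[\bar\mu\,d(\pi,0)+\mu\,d(\pi,1)\big]\le W(\pi,\mu)\le\log\max_q\Phi(\pi,q)$.*

*(ii) $W$ is concave in $\mu$.*

*(iii) If $Y\sim P(\cdot|\pi,a)$ and $\mu_Y\in[0,1]$ has mean $\mu$, then*

$$\mathbb E\,W(\pi^{a,Y},\mu_Y)\le W(\pi,\mu)+\kappa\gamma(a)+\mathbb E\,\mathrm{KL}(\mu_Y\|\mu).$$

*Proof:* The lower bound in (i) follows from $\Phi\ge L$ and (4). For the upper bound, let $q\to\mu$.

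On $(0,1)$, the concave function $\Phi(\pi,\cdot)$ is the infimum of the affine functions $\ell$ that dominate it on $[0,1]$. Exchanging infima and using (4) gives

$$W(\pi,\mu)=\inf_\ell\{\bar\mu\log\ell(0)+\mu\log\ell(1)\},$$

which proves (ii).

For every $q\in(0,1)$ we have

$$\mathbb E\log\Phi(\pi^{a,Y},q)\le\log\Phi(\pi,q)+\kappa\gamma(a),\qquad \mathbb E\,\mathrm{KL}(\mu_Y\|q)=\mathrm{KL}(\mu\|q)+\mathbb E\,\mathrm{KL}(\mu_Y\|\mu).$$

Adding these and taking the infimum over $q$ proves (iii). ∎

### B. Main Result

**Theorem 1.** *For every model of Section II with reconstruction alphabet $\{0,1\}$, and all $S,D\ge0$,*

$$R(S,D)=\sup_{\lambda,\kappa\ge0}\{-\lambda D-\kappa S-v(\lambda,\kappa)\},\qquad v(\lambda,\kappa)=\log\max_q\Phi(\pi_0,q),$$

*where $\Phi$ is given by (8).*

*Proof:* The function $R(S,D)$ is proper, convex, lower semicontinuous and nonincreasing. By convex duality it suffices to show that, for all $\lambda,\kappa\ge0$,

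$$\inf_{(R,S,D)\ \text{achievable}}\{R+\lambda D+\kappa S\}=-v(\lambda,\kappa).\tag{9}$$

*Converse.* Take a code of rate $R$, cost $S$ and distortion $D$. Let its $t$-th reading apply test $a_t$ to symbol $i_t$, with outcome $Y_t$. After the encoder stops, let $Y_t$ be a blank of zero cost. Let $\pi_{i,t}$ be the law of $X_i$ given $(\omega,Y^t)$, and put

$$\mu_{i,t}=\mathbb P(\hat X_i=1|\omega,Y^t),\qquad Z_t=\sum_{i=1}^nW(\pi_{i,t},\mu_{i,t}).$$

Condition on $(\omega,Y^{t-1})$ and suppose that the encoder makes a $t$-th reading. Each $\mu_{i,t}$ has conditional mean $\mu_{i,t-1}$.

For $i\ne i_t$, the reading may change $\mu_{i,t}$, but $\pi_{i,t}=\pi_{i,t-1}$. By Lemma 2(ii), these terms of $Z_t$ do not increase in mean.

For $i=i_t$ we use Lemma 2(iii). Its last term is the mutual information between $\hat X_{i_t}$ and $Y_t$ under the present conditioning, which is at most that between $M$ and $Y_t$. Averaging over the conditioning,

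$$\mathbb EZ_t\le\mathbb EZ_{t-1}+\kappa\,\mathbb E\gamma(a_t)+I(M;Y_t|\omega,Y^{t-1}).$$

By the chain rule, the information terms sum to at most $nR$. By Lemma 2(i), $Z_0\le nv(\lambda,\kappa)$. Hence

$$\mathbb EZ_t\le n\big(v(\lambda,\kappa)+\kappa S+R\big).$$

Once the encoder has stopped, $\mu_{i,t}=\hat X_i$, and so $Z_t\ge-\lambda\sum_id(\pi_{i,t},\hat X_i)$. Since $W$ is bounded, letting $t\to\infty$ gives $-\lambda D\le v(\lambda,\kappa)+\kappa S+R$. This is the lower bound in (9).

*Achievability.* Let $\Gamma\subset[0,1]$ be a finite grid containing $0$ and $1$. Let $Q$ be the kernel that moves from each interior grid point to one of its two neighbours with mean displacement zero, and is absorbed at $0$ and $1$.

A *walk scheme started at $(\pi,q)$* is a layered scheme with infinitely many layers, for a symbol of prior $\pi$, in which $U_0=q$ and $U_j\in\Gamma$. It makes a bounded number of readings in total, and $U_j$ is almost surely absorbed in $\{0,1\}$. The reconstruction is the point of absorption. With $O$ the final record, its *score* is

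$$\mathbb E\sum_{j\ge1}\mathrm{KL}\big(P(\cdot|O_j,U^{j-1})\,\|\,Q(\cdot|U_{j-1})\big)+\lambda\,\mathbb E\,d(X,\hat X)+\kappa\,\mathbb E\,\gamma(O).\tag{10}$$

Because $Q$ does not depend on the record, the $j$-th divergence has mean at least $I(O_j;U_j|U^{j-1})$. Keep only $K$ layers and reconstruct by $\mathbf 1\{U_K=1\}$. This does not increase the cost, and it increases the distortion by at most $d_{\max}\mathbb P(U_K\notin\{0,1\})$, which tends to zero. By Lemma 1, the infimum in (9) is at most the score of any walk scheme started at $(\pi_0,q)$. The upper bound in (9) therefore follows from the next claim.

*Claim. For all $k,\pi,q$ there is a finite set $\Gamma_k(\pi,q)$ such that, on every grid containing it, some walk scheme started at $(\pi,q)$ makes at most $k$ readings and has score $-\log\Phi_k(\pi,q)$.*

The schemes are built from one move. Take grid points $q^-\le q\le q^+$ and a positive affine function $\ell$ on $[q^-,q^+]$. Starting from $q$, and making no readings, run the walk with kernel

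$$Q(u'|u)\,\frac{\ell(u')}{\ell(u)}$$

until the first time $\tau\ge0$ at which it lies in $\{q^-,q^+\}$. This Doob transform is a probability kernel, because $Q$ has mean displacement zero and skips no grid point. The time $\tau$ has finite mean. The divergences accumulated during the move telescope, and their total mean is

$$\mathbb E\sum_{j=1}^{\tau}\log\frac{\ell(U_j)}{\ell(U_{j-1})}=\mathbb E\log\ell(U_\tau)-\log\ell(q).\tag{11}$$

For $k=0$, make this move on $[0,1]$ with $\ell=L(\pi,\cdot)$. Since $\log L(\pi,c)=-\lambda d(\pi,c)$ for $c\in\{0,1\}$, the score is $-\log L(\pi,q)$.

For the induction step, let $\Psi=\max\{L,\max_aG_a\Phi_k\}(\pi,\cdot)$. This function is continuous, and its concave envelope is $\Phi_{k+1}(\pi,\cdot)$. Hence there are $q^-\le q\le q^+$, possibly equal, and an affine function $\ell$ with

$$\ell(q^\pm)=\Psi(q^\pm),\qquad\ell(q)=\Phi_{k+1}(\pi,q).$$

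Make the move with these data, and let $q'$ be its exit point.

- If $\Psi(q')=L(\pi,q')$, continue with the scheme for $k=0$.
- Otherwise apply a test $a$ with $\Psi(q')=G_a\Phi_k(\pi,q')$. On outcome $y$, continue with the scheme for $(k,\pi^{a,y},q')$.

In either case the continuation has score $-\log\Psi(q')=-\log\ell(q')$. Adding (11) gives a total score of $-\log\ell(q)=-\log\Phi_{k+1}(\pi,q)$. The grid need only contain $q$, $q^\pm$ and the finitely many sets $\Gamma_k(\pi^{a,y},q^\pm)$. This proves the claim and the theorem. ∎

The decoder never sees the records, and different records call for different pairs $q^\pm$. The construction works because every such pair is an exit set of the *same* walk. A single layered codebook therefore serves all records, and no rate is spent on announcing which pair is in use.

For a single test and $\kappa=0$, the first iterate is $\Phi_1=G_aL$. Using it in place of $\Phi$ turns (1) into the classical formula (3). Each further iterate allows one more reading. When all tests have positive cost and $\kappa>0$, Proposition 1(iii) brackets $v(\lambda,\kappa)$ using finitely many iterates. Both bounds converge, since $v$ is convex by (9) and hence continuous in $\kappa>0$.

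In the Bernoulli model the schemes have a simple form, for any $\alpha$. Write $G$ for the operator of the single test, and let $\kappa>0$. The function $G\Phi_k$ is concave in $q$ and lies below $L$ at $q=0$ and $q=1$. Thus $\Phi_{k+1}(\pi,\cdot)$ either equals $L(\pi,\cdot)$, or agrees with $G\Phi_k(\pi,\cdot)$ on one closed interval and is affine on each side of it. **A symbol is read again when its walk enters an interval determined by its count and the number of readings left.** If the walk is absorbed first, its reconstruction is settled and it is not read again.

We next compare this encoder with separated ones for a symmetric source. Put

$$D_{\min}(S)=\inf\{D:R(S,D)<\infty\},\qquad S_J=\frac{J}{1-2p}\cdot\frac{\bar p^{\,J}-p^J}{\bar p^{\,J}+p^J},\quad J=1,2,\dots$$

By Wald's identity, $S_J$ is the mean number of readings needed for the count to reach $\pm J$. In particular $S_1=1$ and $S_J\to\infty$.

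**Theorem 2.** *Consider the Bernoulli model with $\alpha=1/2$ and $0<p<1/2$.*

*(i) If $0<S\le1$, then $D_{\min}(S)=\frac12-\frac12S(1-2p)$, and for $D_{\min}(S)\le D\le\frac12$,*

$$R(S,D)=R_{\rm sep}(S,D)=S\left[\log2-h\Big(\frac12-\frac{1-2D}{2S(1-2p)}\Big)\right].\tag{12}$$

*(ii) If $S>1$, $S\notin\{S_2,S_3,\dots\}$ and $D_{\min}(S)<D<\frac12$, then*

$$R(S,D)<R_{\rm sep}(S,D).$$

*Proof:* See Appendix B. ∎

At $S=1$, (12) reduces to (7). The classical iRDF thus remains optimal when the same number of readings may be redistributed adaptively. Separation fails as soon as the budget rises above one reading per symbol. In other models the loss can be large.

**Theorem 3.** *For every $C>0$ there are a model with four source letters, two tests and a binary reconstruction alphabet, and a pair $(S,D)$, such that*

$$0<C\cdot R(S,D)\le R_{\rm sep}(S,D)<\infty.$$

*Proof:* See Appendix C. ∎

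The right side of (1) also makes sense for a larger reconstruction alphabet. Let $q$ be a law on that alphabet, put $L(\pi,q)=\sum_cq(c)e^{-\lambda d(\pi,c)}$, and take envelopes and suprema over the simplex. Different records may now call for moving $q$ in different directions, which a common walk cannot provide. The next theorem shows that no other code can remove this difficulty in general.

**Theorem 4.** *For every $m\ge2$ there is a finite model with $2^m$ reconstruction letters in which the right side of (1) at $(S,D)=(1,0)$ is at most $\log2$, whereas*

$$\tfrac12\log m-\log2\le R(1,0)<\infty.$$

*In particular, (1) fails in this model for $m\ge17$.*

*Proof:* See Appendix D. ∎

## IV. CONCLUSIONS

We determined the trade-off between sensing cost, rate and distortion for a finite i.i.d. source with binary reconstructions, allowing arbitrary adaptivity in the readings. The answer is obtained by adding a concave envelope to the optimal stopping recursion of the two-stage design. That envelope corresponds to quantizing gradually and letting the partial codeword decide which symbols deserve another reading. For a symmetric Bernoulli source at interior distortions, this strictly improves on separation at every budget above one reading per symbol, with the possible exception of a discrete set. We do not know the smallest reconstruction alphabet for which (1) fails, or what replaces it for general alphabets.

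## APPENDIX A
### Proof of Lemma 1

Fix $\eta>0$ and let $R_j=I(O_j;U_j|U^{j-1})+\eta$. The message consists of $K$ indices. For each value of the first $j-1$ indices, which specify words $u_1^n,\dots,u_{j-1}^n$, draw $\lceil e^{nR_j}\rceil$ words independently from $\prod_iP(u_{j,i}|u_{1,i},\dots,u_{j-1,i})$. We use the typical sets of [17, Ch. 2], with small tolerances that increase from each step to the next.

Suppose that after stage $j-1$ the records and the chosen words are jointly typical. In stage $j$ the encoder applies the reading rule of layer $j$ to each symbol, using that symbol's record and its letters in the chosen words.

The words are functions of the codebooks and earlier outcomes. Given the past, the symbols are therefore independent with laws $\pi(O_{j-1,i})$. In the one-symbol scheme, $X$ likewise has law $\pi(O_{j-1})$ given $(O_{j-1},U^{j-1})$. The new records are thus the output of the memoryless channel $P(o_j|o_{j-1},u^{j-1})$. By the conditional typicality lemma [17, Sec. 2.5], the output of a memoryless channel is jointly typical with a typical input with probability tending to one.

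The encoder then searches the stage-$j$ codebook for a word jointly typical with the records and the earlier words. Given the earlier words, this codebook is independent of the records, and its rate exceeds $I(O_j;U_j|U^{j-1})$. Under these conditions the covering lemma [17, Lemma 3.3] shows that the search succeeds with probability tending to one, if the tolerances are small enough. If any step fails, the encoder stops and sends a default message.

Fix codebooks for which the failure probability tends to zero. On success, typicality makes

$$\frac1n\sum_i\gamma(O_{K,i})\qquad\text{and}\qquad\frac1n\sum_id(\pi(O_{K,i}),\hat X_i)$$

arbitrarily close to $S$ and $D$. The second quantity is the conditional expected distortion. On failure both quantities are bounded. The rate tends to $\sum_jR_j$, and $\eta$ is arbitrary. ∎

## APPENDIX B
### Proof of Theorem 2

Put $\rho=1-2p$ and $s=\lambda/2$. We index posteriors by the count $j$. The conditional mean of $2X-1$ is

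$$m_j=\frac{\bar p^{\,j}-p^j}{\bar p^{\,j}+p^j}.$$

In this appendix we multiply $L$, $\Phi$ and $\Phi^*$ by $e^s$, which preserves (8). Then

$$L(j,q)=qe^{sm_j}+\bar qe^{-sm_j},\qquad L(0,q)=1,\qquad\Phi(-j,q)=\Phi(j,\bar q).$$

With $V(\kappa)=\log\max_q\Phi(0,q)$, equation (9) says that $-V(\kappa)$ is the infimum of $R-s(1-2D)+\kappa S$ over achievable triples.

**Lemma 3.** *If $s>0$ and $\kappa\ge\kappa^*:=\log\cosh(s\rho)$, then $GL\le L$, with strict inequality for $j\ne0$. Consequently $\Phi=L$.*

*Proof:* At $q\in\{0,1\}$ we have $GL=e^{-\kappa}L$. For other $q$, write $\log L(j,q)=f(sm_j+\theta)-f(\theta)$, where $f=\log\cosh$ and $\theta=\frac12\log(q/\bar q)$. A reading replaces $sm_j+\theta$ by a two-valued variable with the same mean. The distance between its two values is

$$w=s(m_{j+1}-m_{j-1})=2s\rho\,\frac{1-m_j^2}{1-\rho^2m_j^2}\le2s\rho,$$

with equality only for $j=0$. The resulting increase in the mean of $f$ is $\int gf''$, where $g$ is a triangular function with base $w$ and height at most $w/4$. The function $f''=\operatorname{sech}^2$ is even and decreases in $|x|$. The Hardy–Littlewood rearrangement inequality therefore gives

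$$\int gf''\le\int_{-w/2}^{w/2}\Big(\frac w4-\frac{|x|}2\Big)f''(x)\,dx=\log\cosh(w/2).$$

This proves the inequalities, and $\Phi=L$ follows from (8). ∎

*Part (i).* By Lemma 3, $V(\kappa^*)=0$. Hence

$$R(S,D)\ge\sup_{s\ge0}\{s(1-2D)-S\log\cosh(s\rho)\}.$$

The supremum equals the right side of (12) if $0\le1-2D\le S\rho$, and is infinite if $1-2D>S\rho$. A separated code attains it by reading a fraction $S$ of the symbols once, compressing them according to (7), and guessing the others.

*Part (ii).* Suppose that $R_{\rm sep}(S,D)=R(S,D)$. We show that $S=S_J$ for some $J$, contrary to the hypothesis.

The function $D_{\min}$ is convex, hence continuous at $S$, so $R$ is finite near $(S,D)$. A subgradient at this point supplies $s,\kappa\ge0$ with

$$R(S,D)-s(1-2D)+\kappa S=-V(\kappa).\tag{13}$$

Here $s>0$, since otherwise $R(S,D)\le0$, whereas $R(S,D)\ge\log2-h(D)>0$.

*Step 1: reduction to interval rules.* For a stopping rule $r$, let $N$ be its number of readings and $j_t$ the count after $t$ readings. Put

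$$S_r=\mathbb EN,\qquad F_r(q)=\mathbb E\log L(j_N,q),\qquad F_r=\max_qF_r(q),$$

and let $V_{\rm sep}(\kappa')=\sup_r\{F_r-\kappa'S_r\}$ for $\kappa'>0$.

For fixed $q$ this is an optimal stopping problem for a Markov chain, with bounded reward and positive cost per step. It is optimal to stop on first entering the set where the value equals the reward [18], and this rule has finite mean. With positive probability the count never becomes negative, and with positive probability it never becomes positive. The optimal rule is therefore an *interval rule*: it either stops at once, or stops on reaching $j^+$ or $-j^-$ for some finite $j^\pm\ge1$.

For the same reason, $S_r$ is at least a positive constant times $\max(j^+,j^-)$. Only finitely many interval rules thus have $S_r$ below any given bound. Since $|F_r|\le s$, the function $V_{\rm sep}$ is locally a maximum of finitely many affine functions.

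For an interval rule started at a count $i$, telescoping gives

$$\log\Phi(i,q)-\mathbb E[\log L(j_N,q)-\kappa N]=\mathbb E\Big[\sum_{t<N}\log\frac{\Phi}{G\Phi}(j_t,q)+\log\frac\Phi L(j_N,q)\Big].\tag{14}$$

Every term on the right is nonnegative, so $F_r-\kappa S_r\le V(\kappa)$. On the other hand, (6) and (13) give

$$V_{\rm sep}(\kappa')\ge V(\kappa)-(\kappa'-\kappa)S\qquad\text{for all }\kappa'>0.\tag{15}$$

*Step 2: $\kappa>0$.* Suppose that $\kappa=0$. By (15), for each $\kappa'>0$ some interval rule has $F_r-\kappa'S_r\ge V(0)-\kappa'S$. As $F_r\le V(0)$, this rule has $S_r\le S$. There are finitely many such rules, so letting $\kappa'\to0$ yields one with $F_r=V(0)$.

Let $r_J$ be the rule that stops at $\pm J$. Since $F_{r_J}(1/2)=\log\cosh(sm_J)$, letting $J\to\infty$ shows that $V(0)\ge\log\cosh s$. However, for every interval rule and $0<q<1$, strict convexity of $\log L$ in the posterior gives

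$$F_r(q)<\log\Phi^*(0,q)\le\log\cosh s.$$

Also $F_r(0)=F_r(1)=0$. Thus $F_r<V(0)$, a contradiction.

We conclude that $\kappa>0$. By (15), $V_{\rm sep}(\kappa)=V(\kappa)$ and $-S$ is a subgradient of $V_{\rm sep}$ at $\kappa$. Call a pair $(r,q)$, with $r$ an interval rule, *optimal* if $F_r(q)-\kappa S_r=V(\kappa)$. Then $S$ is a convex combination of the numbers $S_r$ of optimal pairs.

*Step 3: the optimal rule is unique.* Let $(r,q)$ be optimal. By (14), at this $q$ we have $\Phi=G\Phi$ at every count where $r$ reads, and $\Phi=L$ where it stops.

If $\kappa\ge\kappa^*$, Lemma 3 shows that $r$ can read only at count $0$. Every optimal pair then has $S_r\le1$, which contradicts $S>1$. Hence $\kappa<\kappa^*$, and the rule $r_1$ gives $V(\kappa)\ge\kappa^*-\kappa>0$. It follows that $r$ makes at least one reading and that $0<q<1$.

At an exit point $j$ of $r$, the function $\Phi(j,\cdot)-L(j,\cdot)$ is concave and nonnegative, and it vanishes at the interior point $q$. It therefore vanishes identically. Let $J$ be the least positive count at which $\Phi(J,\cdot)=L(J,\cdot)$. This number does not depend on $(r,q)$, and by symmetry $j^\pm\ge J$.

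By (14), the pair $(r_J,q)$ is also optimal. Thus $q$ maximizes

$$F_{r_J}(q)=\tfrac12\log\big[L(J,q)\,L(J,\bar q)\big],$$

which forces $q=1/2$.

Suppose that $j^+>J$. Start at count $J$ and stop on reaching $j^+$ or $-J$. By (14),

$$\mathbb E[\log L(j_N,q')-\kappa N]\le\log L(J,q')\qquad\text{for all }q',$$

with equality at $q'=1/2$. Equating derivatives there gives

$$\mathbb E\tanh(sm_{j_N})=\tanh(sm_J).\tag{16}$$

Put $b=\tanh(sm_J)/m_J$. Then $\tanh(sm_{-J})=b\,m_{-J}$, while $\tanh(sm_{j^+})<b\,m_{j^+}$ by strict concavity of $\tanh$ on $[0,\infty)$. The exit $j^+$ has positive probability, and $\mathbb E\,m_{j_N}=m_J$. The left side of (16) is therefore smaller than the right side, a contradiction.

Hence $j^+=J$, and symmetrically $j^-=J$. The only optimal rule is $r_J$, and so $S=S_J$. ∎

## APPENDIX C
### Proof of Theorem 3

Let $X=(A,B)$ consist of independent bits with $\mathbb P(A=1)=\varepsilon$ and $\mathbb P(B=1)=\nu=\varepsilon^2$, where $\varepsilon$ is small. One test reveals $A$ at no cost, and the other reveals $B$ at unit cost. Think of the bits as two kinds of defect, and of $\hat X=1$ as certifying that neither is present. Set

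$$d(x,0)=1,\qquad d((0,0),1)=0,\qquad d(x,1)=2/\nu\ \text{ for }x\ne(0,0),$$

and take $S=1/2$ and $D=1-\bar\nu/2$. No constant reconstruction attains this distortion, so $R(S,D)>0$.

Consider the following two-layer scheme. Read $A$. If $A=0$, set $U_1=1$ with probability $1/(2\bar\varepsilon)$, and in all other cases set $U_1=0$. Read $B$ exactly when $U_1=1$, and let $\hat X=U_2=\mathbf 1\{U_1=1,B=0\}$. This has cost $S$ and distortion $D$. By Lemma 1,

$$R(S,D)\le\log2-\bar\varepsilon\,h\Big(\frac1{2\bar\varepsilon}\Big)+\frac12h(\nu)=(1+o(1))\,\varepsilon\log2\qquad(\varepsilon\to0).\tag{17}$$

Now take a separated code, and fix $\omega$ and $i$. Adding $A$ to the record and deleting repeated readings leaves the corresponding term of (5) unchanged and does not increase the cost. Whether $B$ is read is then a function of $A$. The symbol is thus described by one of four rules and a channel from the record to $\hat X_i$. These descriptions form a compact set.

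For such a description, let $I$ be the mutual information, $c$ the probability of reading $B$, and $e$ the distortion. Unless the record shows $A=B=0$, certifying has conditional expected distortion at least $2$. Hence

$$\sigma:=\bar\nu c-(1-e)\ge0,$$

with equality in only two cases:

- $B$ is never read and $\hat X_i=0$;
- $B$ is read exactly when $A=0$, and $\hat X_i=\mathbf 1\{A=B=0\}$.

In both cases $I=\beta c$, where $\beta=h(\bar\varepsilon\bar\nu)/\bar\varepsilon$. By compactness and continuity, for every $\eta>0$ there is a $K$ such that $I\ge\beta c-\eta-K\sigma$ for all descriptions.

Suppose that the code has cost at most $S+\delta$ and distortion at most $D+\delta$. Averaged over $i$ and $\omega$, $\sigma$ is at most $2\delta$ and $c$ is at least $\frac12-\delta/\bar\nu$. Use (5), and let first $\delta$ and then $\eta$ tend to zero. For small $\varepsilon$ this gives

$$R_{\rm sep}(S,D)\ge\beta/2\ge h(\varepsilon)/2.$$

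Time-sharing between the two equality cases shows that $R_{\rm sep}(S,D)$ is finite. By (17), the ratio $R_{\rm sep}(S,D)/R(S,D)$ tends to infinity as $\varepsilon\to0$. ∎

## APPENDIX D
### Proof of Theorem 4

*The model.* The reconstruction alphabet is the cube $\{0,1\}^m$. A source symbol consists of a uniform direction $\Theta\in\{1,\dots,m\}$ and, for each edge $e$ of the cube, a uniformly chosen endpoint $T_e$. All these variables are independent. One test reveals $\Theta$ at no cost. For each edge $e$, a test of unit cost reveals $T_e$. The distortion of a reconstruction $c$ is $0$ if $c=T_e$ for the edge $e$ through $c$ in direction $\Theta$, and is $1$ otherwise. Reading one edge in direction $\Theta$ and sending its outcome shows that $R(1,0)\le m\log2$.

*The formula.* Suppose that $\Theta$ is known and that $q$ is uniform on the endpoints of an edge in that direction. Reading this edge makes $L\ge1/2$, so $\Phi\ge e^{-\kappa}/2$ at this $q$. The uniform law on the cube is an average of such laws, whatever the direction. By concavity, $\Phi\ge e^{-\kappa}/2$ at the uniform law once $\Theta$ is known. The same bound holds at $\pi_0$ because reading $\Theta$ is free. The right side of (1) at $(1,0)$ is thus at most $\log2$.

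*Step 1: from a code to trees.* Take a code of rate $R$, cost at most $1+\delta$ and distortion at most $\delta$, with $\delta<1/48$. By concatenating copies we may assume that $n$ is even and as large as we wish. We may also assume that the encoder first reads $\Theta^n$ and never repeats a test.

Call the first reading of an edge in direction $\Theta_i$ the *principal* reading of symbol $i$, and let $Z_i$ be its outcome. If there is none, append one at the end without changing the message.

Let $e_i$ be the edge through $\hat X_i$ in direction $\Theta_i$. If the original encoder has not read $e_i$, the conditional expected distortion is $1/2$. This happens for an expected fraction at most $2\delta$ of the symbols. The cost bound then shows that an expected fraction at most $3\delta$ receive two or more paid readings. If $e_i$ is the only paid reading and the distortion is zero, then $Z_i=\hat X_i$. Hence the expected number of $i$ with $Z_i\ne\hat X_i$ is at most $6\delta n$.

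Let $\mathcal C_1$ be the set of words that differ from a codeword in at most $24\delta n$ symbols. By counting and Markov's inequality,

$$|\mathcal C_1|\le\exp\big\{n\big(R+h(24\delta)+24\delta m\log2\big)\big\},\qquad\mathbb P(Z^n\in\mathcal C_1)\ge\tfrac34.$$

So there is a set $\mathcal T$ of at least $m^n/2$ vectors $\theta$ for which $\mathbb P(Z^n\in\mathcal C_1|\Theta^n=\theta)\ge1/2$.

A *$\theta$-tree* on a set of $k$ indices is a complete binary tree of depth $k$ with the following labels. Each internal node carries an index $i$ not used above it and an edge in direction $\theta_i$. Its two children assign the two endpoints of that edge to $z_i$. Each leaf thus specifies a word.

Every paid reading returns a fresh fair bit, so we may draw the non-principal outcomes from an independent auxiliary sequence. For fixed $\theta$, seed and auxiliary sequence, the principal readings trace a $\theta$-tree whose $2^n$ leaves are equally likely. For each $\theta\in\mathcal T$, some such tree has at least $2^{n-1}$ leaves in $\mathcal C_1$.

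*Step 2: completing the trees.* We use the following variant of the Sauer–Shelah lemma for trees (cf. [19]).

*Let $0\le r\le k$. If a $\theta$-tree of depth $k$ has more than $\sum_{j<r}\binom kj$ marked leaves, then there is a $\theta$-tree on the same indices each of whose leaves is obtained from a marked leaf by flipping one bit in each of at most $k-r$ symbols.*

The case $k=0$ is trivial. If $r\ge1$ and both subtrees of the root have more than $\sum_{j<r-1}\binom{k-1}j$ marked leaves, apply the statement for $(k-1,r-1)$ to each of them. Otherwise, by Pascal's rule, one subtree has more than $\sum_{j<r}\binom{k-1}j$ marked leaves, which also forces $r\le k-1$. Apply the statement for $(k-1,r)$ to that subtree and attach a copy of the result to both children of the root. This adds at most one flip, and completes the induction.

Now take $k=n$ and $r=n/2$, for which $\sum_{j<r}\binom nj<2^{n-1}$. Let $\mathcal C_2$ consist of the words obtained from $\mathcal C_1$ by flipping one bit in each of at most $n/2$ symbols. Then

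$$|\mathcal C_2|\le2^nm^{n/2}|\mathcal C_1|,$$

and for every $\theta\in\mathcal T$ the set $\mathcal C_2$ contains the whole leaf set $\mathcal B_\theta$ of a $\theta$-tree.

*Step 3: a rank bound.* For $w\in\{1,\dots,m\}^n$, let $f_w(z)=\prod_iz_i(w_i)$, where $z_i(w_i)$ is bit $w_i$ of symbol $i$. The sum of $z_i(w_i)$ over the endpoints of an edge in direction $\theta_i$ is odd exactly when $w_i=\theta_i$. Induction on the depth of the tree therefore gives

$$\sum_{z\in\mathcal B_\theta}f_w(z)\equiv\mathbf 1\{w=\theta\}\pmod2,$$

regardless of the order in which the branches visit the indices. The indicator functions of the sets $\mathcal B_\theta$, $\theta\in\mathcal T$, are thus linearly independent over $\mathbb F_2$. They are all supported on $\mathcal C_2$, so $|\mathcal C_2|\ge m^n/2$. Combining the bounds,

$$R+h(24\delta)+24\delta m\log2\ \ge\ \tfrac12\log m-\log2-\tfrac1n\log2.$$

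Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ∎
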